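\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[a4paper,textwidth=16cm,textheight=24cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}

\title{Joint integral stochastic orders of generalized order statistics from transform-ordered families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare vectors of generalized order statistics with different parameters and finite means, when the baseline distribution is only known to be convex-transform ordered with respect to a smooth reference distribution $G$. Suppose that the parameters satisfy a single-crossing condition. We prove that if $G$ has a convex Mills ratio, then the increasing directionally convex and concave orders (with Lipschitz test functions) hold over the respective families if and only if the mean vectors are ordered under $G$. Among smooth references with some finite fractional moment, this criterion characterizes convexity of the Mills ratio. For such $G$, including the generalized Pareto, logistic and normal distributions, we obtain necessary and sufficient conditions for arbitrary vectors of order statistics and of $k$-th records, and comparisons of $L$-statistics with nonnegative weights. For generalized Pareto references, and for no others in this class, the means decide the increasing directionally concave order between whole samples of equal length with arbitrary nonincreasing parameters. This covers all progressive censoring plans.

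\medskip
\noindent Mathematics Subject Classification 2020: 60E15, 62G30, 62N05.

\medskip
\noindent Keywords and phrases: generalized order statistics, directionally convex order, transform stochastic order, Mills ratio, $L$-statistics, progressive censoring.
\end{abstract}

\section{Introduction}

Many statistics computed from ordered data involve several observations at once. Trimmed means, averages of sample quantiles and cumulative failure times are typical examples. To rank such a statistic under two sampling designs, one has to compare joint distributions. When the parent distribution is unknown, the comparison should also hold over a nonparametric family, and follow from a condition that can be checked from the designs.

We study this problem for the generalized order statistics (GOS) of \cite{Kamps}, which include order statistics, progressively censored samples and records. For one observation at a time an effective method is available. \cite{LAO} and \cite{ALO} assume that the parent distribution is ordered with respect to a known reference $G$ in the convex transform order. They reduce the increasing concave or convex comparison of two order statistics to a condition on the ranks and one inequality between means computed under $G$. \cite{ALOR} carry this approach over to single GOS whose parameters form arithmetic sequences. These arguments count crossings of univariate densities, and give no information on joint distributions.

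The known comparisons of vectors of GOS are of a different kind. The multivariate stochastic, hazard rate and likelihood ratio orders, studied by \cite{BMR} among others, require each pair of coordinates to be stochastically ordered. \cite{BBSS}, building on \cite{MS}, obtain the increasing directionally convex order when the baseline changes and the copula stays the same. A change of design, however, changes the copula together with the marginals.

We show that the criterion based on means remains valid for vectors, and we determine the references for which it does. Theorem~\ref{t1} deals with parameters satisfying a single-crossing condition, which is automatic for order statistics from two samples. It states that the marginal means decide the joint directional orders precisely when the Mills ratio of $G$ is convex. As a consequence, for all the references used in the three papers above, any collection of increasing concave (or of increasing convex) comparisons between order statistics of two given samples holds jointly. Theorem~\ref{t2} removes the crossing condition when whole samples are compared in the concave orders, and shows that this is possible exactly for generalized Pareto references. Throughout, references are smooth, means are finite and test functions are Lipschitz.

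Our proofs use L\'evy measures. Cut criteria for L\'evy measures and interpolation between infinitely divisible laws are established tools; see \cite{HPS}, \cite{BR} and \cite{Criens}. Here the process is observed through a quantile transformation that need be neither convex nor concave, and the means need not move monotonically along the usual linear interpolation. We therefore work on a polytope of interpolating laws and solve a penalized minimization problem on it. Convexity of the Mills ratio provides a feasible direction of descent, through the FKG inequality.

\section{Preliminaries and main theorems}

Let $\gamma=(\gamma_1,\gamma_2,\ldots)$ be a finite or infinite sequence of positive parameters, and write $\tilde\gamma_r=(\gamma_1,\ldots,\gamma_r)$. With $E_1,E_2,\ldots$ independent standard exponential variables, the GOS with baseline distribution function $F$ are jointly distributed as
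\[
X_{r,\gamma}=F^{-1}\bigl(1-e^{-S_{r,\gamma}}\bigr),\qquad S_{r,\gamma}=\sum_{a=1}^r\frac{E_a}{\gamma_a}.
\]
Order statistics $X_{r:n}$ correspond to $\gamma_a=n+1-a$, and $k$-th records $R_r^{(k)}$ from a continuous $F$ to $\gamma_a=k$. Both are $m$-GOS, meaning here that $\gamma_a=\gamma_1-(a-1)\mu$ with a common difference $\mu\ge0$. Progressive type-II censoring of $N$ units with plan $(R_1,\ldots,R_n)$ corresponds to $\gamma_a=\sum_{b=a}^n(R_b+1)$, so that $\gamma_1=N$.

A \emph{rank vector} is a sequence $\bi=(i_1,\ldots,i_d)$ of positive integers with $i_1\le\cdots\le i_d$. We put $\bX_{\bi,\gamma}=(X_{i_1,\gamma},\ldots,X_{i_d,\gamma})$, and write $Y$ in place of $X$ when the baseline is the reference $G$. Inequalities between vectors are coordinatewise, and functions of one variable act on vectors coordinatewise. \emph{All the GOS being compared, under $F$ and under $G$, are assumed to have finite means.}

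A function $\phi:\mathbb{R}^d\to\mathbb{R}$ is directionally convex if it is supermodular and convex in each variable. For smooth $\phi$, this means that every $\partial_l\phi$ is nondecreasing in all the variables. It is directionally concave if $-\phi$ is directionally convex.

\begin{definition}\label{d1}
We write $\bX\preceq_{idcx}\bX'$ if $\E\phi(\bX)\le\E\phi(\bX')$ for all nondecreasing, directionally convex Lipschitz functions $\phi$. The orders $\preceq_{idcv}$, $\preceq_{icx}$ and $\preceq_{icv}$ are defined likewise, using directionally concave, convex and concave functions, respectively.
\end{definition}

We refer to \cite{SS} for these orders. The Lipschitz requirement makes all the expectations finite. For $\preceq_{icx}$ and $\preceq_{icv}$ it gives the usual orders, by monotone approximation. If $c_1,\ldots,c_d\ge0$, then $\bX\preceq_{idcx}\bX'$ implies $\sum c_lX_l\preceq_{icx}\sum c_lX_l'$, and similarly in the concave case.

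\begin{definition}
A \emph{reference distribution} is an absolutely continuous distribution function $G$ whose density $g$ is positive and continuously differentiable on $I=\{0<G<1\}$, and such that $\int|y|^\delta\,G(dy)<\infty$ for some $\delta>0$. Its \emph{Mills ratio} is $\varrho=(1-G)/g$ on $I$. We write $F\succeq_cG$ ($F\preceq_cG$) if $F^{-1}\circ G$ is convex (concave) on $I$.
\end{definition}

Set $h(x)=G^{-1}(1-e^{-x})$ for $x>0$, so that $Y_{r,\gamma}=h(S_{r,\gamma})$. Since $h'=\varrho\circ h$ and $h''/h'=\varrho'\circ h$,
\begin{equation}\label{mills}
\varrho\text{ is convex}\quad\Longleftrightarrow\quad h'\text{ is log-convex}.
\end{equation}
The generalized Pareto distribution $W_\alpha$ is given by $h_\alpha(x)=(1-e^{-\alpha x})/\alpha$, with $h_0(x)=x$. Following \cite{ALOR}, $F$ is called $\alpha$-IGFR if $F\preceq_cW_\alpha$, and $\alpha$-DGFR if $F\succeq_cW_\alpha$. The values $\alpha=1,0,-1$ give the families with monotone density, failure rate and odds rate, respectively. For $G=W_\alpha$, the means are finite when the parameters exceed $-\alpha$, and then
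\begin{equation}\label{tau}
\E Y_{r,\gamma}=h_\alpha\Bigl(\sum_{a=1}^r\tau_\alpha(\gamma_a)\Bigr),\qquad
\tau_\alpha(\lambda)=\int_0^\infty h_\alpha(s)\frac{e^{-\lambda s}}{s}\,ds=\frac1\alpha\ln\Bigl(1+\frac\alpha\lambda\Bigr),
\end{equation}
with $\tau_0(\lambda)=1/\lambda$.

\begin{example}
The Mills ratios of $W_\alpha$, of the logistic and of the normal distribution are $1-\alpha y$, $1+e^{-y}$ and $\int_0^\infty e^{-yt-t^2/2}dt$. Those of the Weibull and gamma distributions with shape $k\ge1$ are $y^{1-k}/k$ and $\int_0^\infty(1+t/y)^{k-1}e^{-t}dt$. All of them are convex. The negative generalized Pareto distribution $1-W_\alpha(-y)$ has $h'(x)=e^{-x}(1-e^{-x})^{\alpha-1}$, so its Mills ratio is convex for $\alpha\le1$.
\end{example}

The variable $S_{r,\gamma}$ is infinitely divisible, with no drift and with L\'evy measure $k_{r,\gamma}(s)s^{-1}ds$, where $k_{r,\gamma}(s)=\sum_{a=1}^re^{-\gamma_as}$. Our condition on the parameters is a single crossing of these functions.

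\begin{definition}
We write $\tilde\gamma_i\rhd\tilde\beta_j$ if there is $c\in[0,\infty]$ such that $k_{i,\gamma}\le k_{j,\beta}$ on $(0,c)$ and $k_{i,\gamma}\ge k_{j,\beta}$ on $(c,\infty)$.
\end{definition}

By Lemma~\ref{l-cut} below, it is enough that the ordered parameters cross at most once, in the appropriate direction. For order statistics from samples of sizes $n\le m$, with parameters $\gamma$ and $\beta$ respectively, the relation holds for all $i$ and $j$.

\begin{theorem}\label{t1}
Let $G$ be a reference distribution with convex Mills ratio. Let $\gamma$, $\beta$ and the rank vectors $\bi$, $\bj$ satisfy
\begin{equation}\label{cut}
\tilde\gamma_{i_l}\rhd\tilde\beta_{j_l},\qquad l=1,\ldots,d.
\end{equation}
Then
\begin{enumerate}[(a)]
\item $\bX_{\bi,\gamma}\preceq_{idcv}\bX_{\bj,\beta}$ for every $F\preceq_cG$ if and only if $\E\bY_{\bi,\gamma}\le\E\bY_{\bj,\beta}$;
\item $\bX_{\bi,\gamma}\succeq_{idcx}\bX_{\bj,\beta}$ for every $F\succeq_cG$ if and only if $\E\bY_{\bi,\gamma}\ge\E\bY_{\bj,\beta}$.
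\end{enumerate}
Conversely, if the Mills ratio of a reference distribution $G$ is not convex, then each of (a) and (b) fails, with $F=G$ and $d=2$, for some nonincreasing parameter vectors satisfying \eqref{cut}.
\end{theorem}

Note that both \eqref{cut} and the mean inequalities involve one coordinate at a time. The second theorem has no crossing condition.

\begin{theorem}\label{t2}
Let $\bi=(1,\ldots,n)$, let $\gamma_1,\ldots,\gamma_n$ be arbitrary and let $\beta_1\ge\cdots\ge\beta_n$. For $G=W_\alpha$ the following are equivalent:
\begin{enumerate}[(i)]
\item $\bX_{\bi,\gamma}\preceq_{icv}\bX_{\bi,\beta}$ for every $F\preceq_cG$;
\item $\bX_{\bi,\gamma}\preceq_{idcv}\bX_{\bi,\beta}$ for every $F\preceq_cG$;
\item $\E\bY_{\bi,\gamma}\le\E\bY_{\bi,\beta}$.
\end{enumerate}
Conversely, let $G$ be a reference distribution for which (iii) implies (ii) for all $n$ and all nonincreasing $\gamma$ and $\beta$. Then $G$ is generalized Pareto, up to location and scale.
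\end{theorem}

\begin{remark}\label{r-transfer}
In both theorems the mean inequalities are necessary, as one sees by taking $F=G$ and $\phi(y)=y_l$. For their sufficiency it is enough to treat $F=G$, by the transfer argument of \cite{ALO}. Indeed, $\bX=T(\bY)$ with $T=F^{-1}\circ G$. Let $T_N$ agree with $T$ on compact intervals increasing to $I$, and be continued to $\mathbb{R}$ by supporting lines. If $T$ is convex (concave), the map $\phi\mapsto\phi\circ T_N$ preserves each of the convex (concave) classes in Definition~\ref{d1}. Moreover, $T_N(\bY)\to T(\bY)$ in $L^1$ by monotone convergence. Finally, by mollification, it is enough to consider smooth $\phi$.
\end{remark}

\section{Generalized order statistics}

We begin with two elementary facts about the parameters. Let $\gamma_{1:i}\le\cdots\le\gamma_{i:i}$ be the ordered entries of $\tilde\gamma_i$, and put $\gamma_{a:i}=\infty$ for $a>i$. A configuration like the one in (i) below was used by \cite{Yu} for univariate crossings of gamma convolutions.

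\begin{lemma}\label{l-cut}
Each of the following conditions implies $\tilde\gamma_i\rhd\tilde\beta_j$.
\begin{enumerate}[(i)]
\item For some $t\ge0$, we have $\gamma_{a:i}\le\beta_{a:j}$ for $a\le t$ and $\gamma_{a:i}\ge\beta_{a:j}$ for $a>t$.
\item Both vectors are nonincreasing, $\beta_b-\beta_{b+1}\le\gamma_a-\gamma_{a+1}$ for all $a<i$ and $b<j$, and either $i\le j$, or $i>j$ and $\gamma_{i+1-j}\le\beta_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $k_{j,\beta}(s)-k_{i,\gamma}(s)=s\int_0^\infty N(\lambda)e^{-\lambda s}d\lambda$, where
\[
N(\lambda)=\#\{b\le j:\beta_b\le\lambda\}-\#\{a\le i:\gamma_a\le\lambda\}.
\]
Under (i), either $N$ has constant sign, or $N\le0$ to the left and $N\ge0$ to the right of the finite point $\lambda_*=\beta_{t:j}$. In the second case $\int_0^\infty N(\lambda)e^{-(\lambda-\lambda_*)s}d\lambda$ is nonincreasing in $s$. The claim follows in both cases.

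Under (ii), the difference $\gamma_{a:i}-\beta_{a:j}=\gamma_{i+1-a}-\beta_{j+1-a}$ is nondecreasing in $a\le\min(i,j)$. If $i\le j$, this gives (i). If $i>j$, the last of these differences is nonpositive, so (i) holds with $t=i$.
\end{proof}

\begin{lemma}\label{l-tail}
Let $G$ be a reference distribution. If $Y_{i,\gamma}\preceq_{icv}Y_{j,\beta}$, then $i\le j$. If $Y_{i,\gamma}\succeq_{icx}Y_{j,\beta}$, then $\gamma_{1:i}\le\beta_{1:j}$.
\end{lemma}

\begin{proof}
We have $\mathbb{P}(S_{i,\gamma}\le x)\sim\gamma_1\cdots\gamma_i\,x^i/i!$ as $x\to0$. If $i>j$, it follows that $\E(t-Y_{i,\gamma})^+<\E(t-Y_{j,\beta})^+$ for $t=h(x)$ with $x$ small, which contradicts the first order. Similarly, $-x^{-1}\ln\mathbb{P}(S_{i,\gamma}>x)\to\gamma_{1:i}$ as $x\to\infty$. So $\gamma_{1:i}>\beta_{1:j}$ gives $\E(Y_{i,\gamma}-t)^+<\E(Y_{j,\beta}-t)^+$ for $t=h(x)$ with $x$ large, which contradicts the second.
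\end{proof}

The next lemma is a version of the interpolation formula of \cite{HPS}. All subordinators below have no drift.

\begin{lemma}\label{l-diff}
Let $\zeta\ge0$, and let $Z_1,\ldots,Z_K$ be independent subordinators whose L\'evy measures satisfy $\int se^{\zeta s}\nu_k(ds)<\infty$. Given $\mathbf{a}_k\in\{0,1\}^d$, put $\bS(t)=\sum_kZ_k(t_k)\mathbf{a}_k$. Let $f$ be continuously differentiable on $[0,\infty)^d$, with $|\nabla f(x)|\le C\exp(\zeta\max_lx_l)$. Then $\E f(\bS(t))$ is continuously differentiable on $[0,\infty)^K$, and
\[
\frac{\partial}{\partial t_k}\E f(\bS(t))=\int_0^\infty\E\bigl[f(\bS(t)+s\mathbf{a}_k)-f(\bS(t))\bigr]\,\nu_k(ds).
\]
\end{lemma}

\begin{proof}
The expression in brackets is bounded by a constant times $se^{\zeta s}\exp(\zeta\sum_kZ_k(t_k))$. The last factor is nondecreasing in $t$ and has finite mean. By dominated convergence and stochastic continuity, the right-hand side is continuous in $t$. As $t_k$ varies, the increment of $f(\bS(t))$ is the sum of its jumps. By the compensation formula, its expectation is the integral of the right-hand side with respect to $t_k$.
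\end{proof}

\subsection{Directionally convex and directionally concave orders}

Let $\one_l\in\mathbb{R}^d$ have zeros in the first $l-1$ coordinates and ones in the others, so that $\one_{d+1}=0$. The following lemma contains the two monotonicity properties that come from the Mills ratio.

\begin{lemma}\label{l-fkg}
Let $h$ be continuously differentiable on $[0,\infty)$, with $h'$ log-convex and $0<h'(x)\le Ce^{\zeta x}$. Let $\phi$ be smooth and directionally convex, with $0\le\partial_l\phi\le b$ for all $l$. Let $S_l=V_1+\cdots+V_l$, where $V_1,\ldots,V_d$ are independent and nonnegative, with $\E e^{\zeta S_d}<\infty$. For $s>0$, define
\[
w_l(s)=\E[h(S_l+s)-h(S_l)],\qquad
r_l(s)=\frac{\E\bigl[\phi(h(\bS+s\one_l))-\phi(h(\bS+s\one_{l+1}))\bigr]}{w_l(s)}.
\]
Then $r_l$ is nondecreasing with values in $[0,b]$. For $l<d$, the ratio $w_{l+1}/w_l$ is nondecreasing.
\end{lemma}

\begin{proof}
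Fix $l$. Consider the product of the laws of $V_1,\ldots,V_d$ and of Lebesgue measure in a further variable $t\in(0,s)$. Let $Q_s$ be the probability measure with density $h'(S_l+t)/w_l(s)$ with respect to this product. The logarithm of the density is a convex function of a sum of coordinates, hence supermodular. By the FKG inequality for densities with respect to product measures \citep{KR}, nondecreasing functions of $(V,t)$ are nonnegatively correlated under $Q_s$. For $s<s'$, the measure $Q_s$ is $Q_{s'}$ conditioned on the decreasing event $\{t<s\}$. Therefore
\begin{equation}\label{fkg}
\int\psi\,dQ_s\le\int\psi\,dQ_{s'}\qquad\text{for every nondecreasing }\psi\ge0.
\end{equation}
Now $r_l(s)=\int\psi_s\,dQ_s$, where
\[
\psi_s=\partial_l\phi\bigl(h(S_1),\ldots,h(S_{l-1}),h(S_l+t),h(S_{l+1}+s),\ldots,h(S_d+s)\bigr).
\]
This function takes values in $[0,b]$ and is nondecreasing in $(V,t)$ and in $s$. So \eqref{fkg} gives the first claim. Next,
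\[
\frac{w_{l+1}(s)}{w_l(s)}=\int\chi(S_l+t)\,dQ_s,\qquad\chi(x)=\frac{\E h'(x+V_{l+1})}{h'(x)}.
\]
The function $\chi$ is nondecreasing because $h'$ is log-convex, and \eqref{fkg} applies again.
\end{proof}

We now prove an inequality that holds whether or not the means are ordered.

\begin{proposition}\label{p-main}
Let $G$ be a reference distribution with convex Mills ratio, and assume \eqref{cut}. If $\phi$ is smooth and directionally convex, with $0\le\partial_l\phi\le b$ for all $l$, then
\begin{equation}\label{main}
\E\phi(\bY_{\bj,\beta})-\E\phi(\bY_{\bi,\gamma})\le b\sum_{l=1}^d\bigl(\E Y_{j_l,\beta}-\E Y_{i_l,\gamma}\bigr)^+.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: regularization.} Let $\lambda_0$ be the smallest entry of $\tilde\gamma_{i_d}$ and $\tilde\beta_{j_d}$. For $N\ge2$, let $h^{[N]}$ agree with $h$ on $[1/N,N]$, and continue the logarithm of its derivative to $[0,\infty)$ by tangent lines. By \eqref{mills}, $(h^{[N]})'$ is log-convex and $0<(h^{[N]})'\le h'$. Hence $|h^{[N]}-h(1)|\le|h-h(1)|$, and by dominated convergence it suffices to prove \eqref{main} with $h^{[N]}$ in place of $h$.

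One of $S_{i_d,\gamma}$, $S_{j_d,\beta}$ dominates an exponential variable of rate $\lambda_0$. Finiteness of the means therefore gives $\int_1^\infty h'(x)e^{-\lambda_0x}dx<\infty$, so the final slope of $\ln(h^{[N]})'$ is less than $\lambda_0$. We may thus assume that $h$ is as in Lemma~\ref{l-fkg}, with $0\le\zeta<\lambda_0$.

\smallskip
\emph{Step 2: a polytope of interpolating laws.} Consider the planar sets
\[
A_l=\{(s,z):s>0,\ 0<z<k_{i_l,\gamma}(s)\},\qquad B_l=\{(s,z):s>0,\ 0<z<k_{j_l,\beta}(s)\}.
\]
Both sequences increase with the \emph{level} $l$. Together they generate a finite partition of $A_d\cup B_d$, whose members of positive area we call \emph{cells}. For a cell $e$, let $\nu_e$ be the $s$-marginal of the measure $s^{-1}ds\,dz$ on $e$. Since $\nu_e(ds)\le Ce^{-\lambda_0s}s^{-1}ds$, it satisfies the assumption of Lemma~\ref{l-diff}. Take independent subordinators $Z_e$ with these L\'evy measures.

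Define $x^0_{l,e}=1$ if $e\subset A_l$ and $x^0_{l,e}=0$ otherwise, and define $x^1$ in the same way from $B_l$. Let $P$ be the set of arrays $x=(x_{l,e})$ that are nondecreasing in $l$ and have each entry between the corresponding entries of $x^0$ and $x^1$. It is compact and convex. For $x\in P$, put
\[
S_l(x)=\sum_eZ_e(x_{l,e}),\qquad M_l(x)=\E h(S_l(x)),\qquad\Phi(x)=\E\phi\bigl(h(\bS(x))\bigr).
\]
The vector $\bS(x)$ has independent nonnegative increments. Comparing their L\'evy measures, we see that $h(\bS(x^0))$ and $h(\bS(x^1))$ are distributed as $\bY_{\bi,\gamma}$ and $\bY_{\bj,\beta}$, respectively.

Let $w_l$ and $r_l$ be the functions of Lemma~\ref{l-fkg} for $\bS(x)$, and set
\[
w_{l,e}=\int w_l\,d\nu_e\in(0,\infty),\qquad r_{l,e}=\frac1{w_{l,e}}\int r_lw_l\,d\nu_e\in[0,b].
\]
In distribution, $\bS(x)=\sum_{l,e}Z_{l,e}(x_{l,e}-x_{l-1,e})\one_l$, where $x_{0,e}=0$ and the $Z_{l,e}$ are independent copies of the $Z_e$. Call a direction $y$ \emph{feasible} if $x+ty\in P$ for small $t>0$. By Lemma~\ref{l-diff} and summation by parts in $l$, the derivatives in a feasible direction are
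\begin{equation}\label{der}
\dot M_l=\sum_ey_{l,e}w_{l,e},\qquad\dot\Phi=\sum_{l,e}y_{l,e}w_{l,e}r_{l,e}.
\end{equation}

Fix $\varepsilon>0$, and let $x$ minimize over $P$ the continuous function
\[
J(x)=\Phi(x)+b\sum_{l=1}^d\bigl(M_l(x^1)-M_l(x)\bigr)^++\varepsilon\sum_{l,e}|x_{l,e}-x^1_{l,e}|.
\]
We shall show that $x=x^1$. Then $\Phi(x^1)=J(x^1)\le J(x^0)$, and letting $\varepsilon\to0$ gives \eqref{main}. Suppose, to the contrary, that $x\ne x^1$.

\smallskip
\emph{Step 3: separation.} Say that a cell $e$ is \emph{low} at level $l$ if $x_{l,e}<x^1_{l,e}$, and \emph{high} if $x_{l,e}>x^1_{l,e}$. A low cell lies in $B_l\setminus A_l$, and a high cell in $A_l\setminus B_l$. By \eqref{cut}, there is $c_l$ such that $\nu_e$ is carried by $\{s\le c_l\}$ for the low cells and by $\{s\ge c_l\}$ for the high ones.

The numbers $r_{l,e}$ and $w_{l+1,e}/w_{l,e}$ are the averages of $r_l$ and of $w_{l+1}/w_l$ with respect to $w_l\,d\nu_e/w_{l,e}$. Both functions are nondecreasing, by Lemma~\ref{l-fkg}. So there are numbers $\sigma_l\in[0,b]$ and, for $l<d$, numbers $\kappa_l>0$ such that
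\begin{equation}\label{sep}
\begin{aligned}
r_{l,e}&\le\sigma_l,&\quad w_{l+1,e}&\le\kappa_lw_{l,e}&\quad&\text{if $e$ is low at level $l$},\\
r_{l,e}&\ge\sigma_l,&\quad w_{l+1,e}&\ge\kappa_lw_{l,e}&\quad&\text{if $e$ is high at level $l$}.
\end{aligned}
\end{equation}
We only use nonzero directions that raise low entries and lower high entries. In such a direction the last term of $J$ has a negative derivative, and \eqref{der} and \eqref{sep} give
\begin{equation}\label{phidot}
\dot\Phi\le\sum_l\sigma_l\dot M_l.
\end{equation}

\smallskip
\emph{Step 4: feasible directions.} Put $v_1=1$ and $v_{l+1}=\kappa_lv_l$.

Suppose that $e$ is low at level $l$, and let $l^+$ be the last level with $x_{l^+,e}<1$. Then $e$ is low at all levels $j\in[l,l^+]$. The \emph{raising move} at $(l,e)$ has $y_{j,e}=v_j/w_{j,e}$ for these $j$, and all other entries zero. By \eqref{sep}, $y_{j,e}$ is nondecreasing on $[l,l^+]$. As $x_{j,e}=1$ for $j>l^+$, the move is feasible. It gives $\dot M_j=v_j$ on $[l,l^+]$ and $\dot M_j=0$ elsewhere.

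Suppose that $e$ is high at level $l$, and let $l^-$ be the first level with $x_{l^-,e}>0$. Then $e$ is high at all levels $j\in[l^-,l]$. The \emph{lowering move} at $(l,e)$ has $y_{j,e}=-v_j/w_{j,e}$ for these $j$, and all other entries zero. By \eqref{sep}, $y_{j,e}$ is again nondecreasing on $[l^-,l]$. As $x_{j,e}=0$ for $j<l^-$, the move is feasible. It gives $\dot M_j=-v_j$ on $[l^-,l]$ and $\dot M_j=0$ elsewhere.

Sums of feasible directions are feasible, since $P$ is convex.

\smallskip
\emph{Step 5: descent.} Note that $M_l$ depends only on the entries at level $l$, and is strictly increasing in each of them. Let $q$ be the last level at which $x$ differs from $x^1$.

Assume first that no cell is high at level $q$. Then some cell is low there, and $M_q(x)<M_q(x^1)$. Its raising move involves level $q$ only. In this direction $\dot\Phi\le bv_q$ by \eqref{phidot}, while the second term of $J$ has derivative $-bv_q$. Hence $J$ has a negative derivative.

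Assume now that some cell is high at level $q$. Take its lowering move, which involves an interval of levels $[p,q]$. Starting with $l=p$, do the following while $l\le q$. If some cell is low at level $l$, add the raising move of one such cell, and continue from $l^++1$; here $l^+\le q$ by the choice of $q$. Otherwise, skip level $l$ and continue from $l+1$. For the resulting direction, $\dot M_l=-v_l$ at the skipped levels, and $\dot M_l=0$ at all other levels. Thus $\dot\Phi\le0$ by \eqref{phidot}. A skipped level has a high cell and no low cell, so $M_l(x)>M_l(x^1)$ there. The second term of $J$ therefore has derivative zero, and $J$ again has a negative derivative.

Both cases contradict the minimality of $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(a) and (b)]
By Remark~\ref{r-transfer}, we take $F=G$ and $\phi$ smooth, with $0\le\partial_l\phi\le b$. Under the mean inequalities in (b), the right-hand side of \eqref{main} vanishes, which proves (b). For (a), let $\phi$ be directionally concave and apply \eqref{main} to $b\sum_ly_l-\phi(y)$. The terms containing the means cancel, leaving $\E\phi(\bY_{\bi,\gamma})\le\E\phi(\bY_{\bj,\beta})$.
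\end{proof}

\subsection{Generalized Pareto references}

For $G=W_\alpha$, linear interpolation is sufficient. Let $\nu_l$ and $\nu_l'$ be the L\'evy measures of $S_{i_l,\gamma}-S_{i_{l-1},\gamma}$ and $S_{j_l,\beta}-S_{j_{l-1},\beta}$, where $i_0=j_0=0$. For $u\in[0,1]$, let $\bS^u$ have independent increments with L\'evy measures $(1-u)\nu_l+u\nu_l'$. For a smooth nondecreasing Lipschitz function $\phi$, Lemma~\ref{l-diff} with $\zeta=\max(0,-\alpha)$ gives
\begin{equation}\label{lin}
\frac{d}{du}\E\phi(h_\alpha(\bS^u))=\sum_{l=1}^d\int g_lh_\alpha\,d(\nu_l'-\nu_l),\qquad
g_l(s)=\frac{\E[\phi(h_\alpha(\bS^u+s\one_l))-\phi(h_\alpha(\bS^u))]}{h_\alpha(s)}.
\end{equation}
The functions $g_l$ are bounded, and $g_1\ge\cdots\ge g_d\ge0$. Since $h_\alpha(x+s)=h_\alpha(x)+e^{-\alpha x}h_\alpha(s)$, the argument of $\phi$ is displaced by $h_\alpha(s)$ times a nonnegative vector that does not depend on $s$. Concave functions and directionally concave functions are both concave along nonnegative directions. For such $\phi$, each $g_l$ is therefore nonincreasing in $s$. For convex $\phi$, it is nondecreasing.

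\begin{proof}[Proof of the equivalences in Theorem~\ref{t2}]
Assume (iii), and let $\phi$ be concave or directionally concave. By Remark~\ref{r-transfer}, it is enough to show that \eqref{lin} is nonnegative. Let $\psi_l(\lambda)$ be the mean of $g_l$ under the probability density $h_\alpha(s)e^{-\lambda s}/|\tau_\alpha'(\lambda)|$. These densities decrease with $\lambda$ in the likelihood ratio order. Hence $\psi_l(\lambda)$ is nondecreasing in $\lambda$; it is also nonnegative and nonincreasing in $l$. The measure $\nu_l'-\nu_l$ has density $\int_{\beta_l}^{\gamma_l}e^{-\lambda s}d\lambda$, so \eqref{lin} equals
\[
\sum_{l=1}^n\int_{\beta_l}^{\gamma_l}\psi_l(\lambda)\,|\tau_\alpha'(\lambda)|\,d\lambda\ \ge\ \sum_{l=1}^n\psi_l(\beta_l)\bigl[\tau_\alpha(\beta_l)-\tau_\alpha(\gamma_l)\bigr].
\]
The inequality holds term by term, whatever the order of $\beta_l$ and $\gamma_l$. As $\beta$ is nonincreasing, so is the nonnegative sequence $\psi_l(\beta_l)$. By (iii) and \eqref{tau}, the brackets have nonnegative partial sums. Summation by parts completes the proof.
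\end{proof}

The same formula gives the ordinary multivariate orders for $m$-GOS with arbitrary ranks.

\begin{proposition}\label{p-full}
Let $G=W_\alpha$. Let $\gamma$ and $\beta$ define $m$-GOS with the same common difference $\mu\ge0$, and let $\gamma_1\le\beta_1$. Then, for all rank vectors, parts (a) and (b) of Theorem~\ref{t1} hold with $icv$ and $icx$ in place of $idcv$ and $idcx$.
\end{proposition}

\begin{proof}
Put $a_l=\sum_{i\le i_l}\tau_\alpha(\gamma_i)$ and $b_l=\sum_{j\le j_l}\tau_\alpha(\beta_j)$. We first find probability measures $p_t$, $0<t<a_d$, and $q_t$, $0<t<b_d$, such that
\[
h_\alpha\,\nu_l=\int_{a_{l-1}}^{a_l}p_t\,dt,\qquad h_\alpha\,\nu_l'=\int_{b_{l-1}}^{b_l}q_t\,dt,
\]
with $q_t$ stochastically smaller than $p_t$ whenever both are defined. For $\mu=0$, take the densities proportional to $h_\alpha(s)e^{-\gamma_1s}/s$ and $h_\alpha(s)e^{-\beta_1s}/s$. For $\mu>0$, we use fractional ranks as in \cite{Stigler}, through the identity
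\[
\frac{k_{i,\gamma}(s)}{s}=\int_{\gamma_i}^{\gamma_1+\mu}\frac{e^{-\lambda s}}{1-e^{-\mu s}}\,d\lambda.
\]
Let $\omega(\lambda)$ be the integral of $h_\alpha(s)e^{-\lambda s}/(1-e^{-\mu s})$ over $s>0$. Let $p_t$ have this function, divided by $\omega(\lambda)$, as its density, where $\lambda$ is determined by $t=\int_\lambda^{\gamma_1+\mu}\omega$. By \eqref{tau}, $\lambda=\gamma_{i_l}$ corresponds to $t=a_l$. Define $q_t$ in the same way from $\beta_1$. For a given $t$, the value of $\lambda$ used for $q_t$ is at least the one used for $p_t$, which gives the stochastic order.

Let $l(t)=\min\{l:a_l\ge t\}$ and $l'(t)=\min\{l:b_l\ge t\}$. Then \eqref{lin} equals
\[
\int_0^{b_d}\!\!\int g_{l'(t)}\,dq_t\,dt-\int_0^{a_d}\!\!\int g_{l(t)}\,dp_t\,dt.
\]
In case (a), we have $a_l\le b_l$ for all $l$, so $l'(t)\le l(t)$, and each $g_l$ is nonincreasing in $s$. The difference is then nonnegative. In case (b), we have $a_l\ge b_l$, so $l'(t)\ge l(t)$, and each $g_l$ is nondecreasing in $s$. The difference is then nonpositive. Remark~\ref{r-transfer} completes the proof.
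\end{proof}

\subsection{Necessity of the shape conditions}

Let $G$ be any reference distribution, and put $\xi=h''/h'$. By Markov's inequality,
\begin{equation}\label{growth}
|h(x)|\le C\bigl(x^{-1/\delta}+e^{x/\delta}\bigr),\qquad x>0.
\end{equation}
Both converses use one construction, based on the small-risk expansion of \cite{Pratt}. For $c\in\mathbb{R}$ and small $\varepsilon>0$, put
\[
\eta=\frac\varepsilon2+\frac{c\varepsilon^2}8,\qquad A=\varepsilon^3E_1+\varepsilon E_2,\qquad B=\eta(E_1+E_2).
\]
If $f$ is twice continuously differentiable and obeys a bound of the form \eqref{growth}, Taylor's formula gives, for each $x>0$,
\begin{equation}\label{taylor}
D_f(x):=\E f(x+A)-\E f(x+B)=\frac{\varepsilon^2}4\bigl(f''(x)-cf'(x)\bigr)+o(\varepsilon^2).
\end{equation}
For fixed small $\varepsilon$, the function $D_f$ is continuous and obeys a bound of the form \eqref{growth}. Given $x_*>0$ and an integer $p$, consider the vectors of length $p+2$
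\begin{equation}\label{vectors}
\gamma=\Bigl(\frac p{x_*},\ldots,\frac p{x_*},\frac1{\varepsilon^3},\frac1\varepsilon\Bigr),\qquad
\beta=\Bigl(\frac p{x_*},\ldots,\frac p{x_*},\frac1\eta,\frac1\eta\Bigr).
\end{equation}
We always fix $\varepsilon$ first, so small that $\varepsilon^3<\eta<\varepsilon<\delta$, and then take $p$ large. The vectors are then nonincreasing and all means are finite. The sum $S$ of the first $p$ exponential terms has the same gamma law in both models, with shape $p$ and mean $x_*$. By uniform integrability, $\E D_f(S)\to D_f(x_*)$ as $p\to\infty$. Moreover,
\begin{equation}\label{cond}
\E[D_f(S)\mid S>x]\to D_f(x)\ \text{ for }x>x_*,\qquad\E[D_f(S)\mid S<x]\to D_f(x)\ \text{ for }0<x<x_*.
\end{equation}
Indeed, differentiating the logarithms of the conditional densities shows that $S-x$ in the first case, and $\ln(x/S)$ in the second, are stochastically smaller than exponential variables with rates $p(1/x_*-1/x)$ and $p(1-x/x_*)$, respectively.

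\begin{proof}[Proof of the converse in Theorem~\ref{t1}]
By \eqref{mills}, there are $0<x_0<x_1$ and $c$ with $\xi(x_0)>c>\xi(x_1)$. By \eqref{taylor}, we can fix $\varepsilon$ so that $D_h(x_0)>0>D_h(x_1)$. Use \eqref{vectors} with $\bi=\bj=(p,p+2)$. Condition \eqref{cut} holds by Lemma~\ref{l-cut}(i), and the first coordinates of the two vectors have the same law.

Take $x_*=x_0$. For large $p$ we have $\E D_h(S)>0$, so the mean inequalities in (b) hold. Suppose that $\bY_{\bi,\gamma}\succeq_{idcx}\bY_{\bj,\beta}$, and apply this to $(y_2+K(y_1-t))^+$, where $t=h(x_1)$ and $K>0$. We may subtract $K(y_1-t)^+$, whose expectation is the same in both models. What remains is bounded by $|y_2|$. As $K\to\infty$, it tends to $y_2$ if $y_1>t$, and to $0$ if $y_1<t$. Hence $\E[D_h(S)\mid S>x_1]\ge0$, which contradicts \eqref{cond} for large $p$.

Next take $x_*=x_1$. For large $p$ we have $\E D_h(S)<0$, so the mean inequalities in (a) hold. Apply the same argument to $\min\{0,y_2+K(y_1-t)\}$ with $t=h(x_0)$. It shows that $\bY_{\bi,\gamma}\preceq_{idcv}\bY_{\bj,\beta}$ would give $\E[D_h(S)\mid S<x_0]\le0$, again contradicting \eqref{cond}.
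\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{t2}]
In the counterexample to (a) just given, the means are ordered at all the ranks $1,\ldots,p+2$, because $\varepsilon^3<\eta$. So the hypothesis forces $\xi$ to be nondecreasing. Suppose that $\xi$ is not constant, and choose $x_*$ such that $\xi(x)>\xi_*:=\xi(x_*)$ for large $x$.

Fix $0<\theta<\delta$ and put $H(x)=\E h(x+\theta E_3)$. This function obeys a bound of the form \eqref{growth}, and
\[
H'(x)=\frac{H(x)-h(x)}\theta=\E h'(x+\theta E_3),\qquad H''(x)=\frac{H'(x)-h'(x)}\theta.
\]
We have $h'(x_*+v)\ge h'(x_*)e^{\xi_*v}$ for $v\ge0$, with strict inequality for large $v$. Hence $\theta\xi_*<1$ and $H'(x_*)>h'(x_*)/(1-\theta\xi_*)$. The last inequality says that $H''(x_*)/H'(x_*)>\xi_*$. Choose $c$ strictly between these two numbers. By \eqref{taylor}, we can fix $\varepsilon<\theta/2$ so that
\[
D_h(x_*)<0<D_H(x_*),\qquad\E h(x_*+A+\theta E_3/2)<\E h(x_*+B+\theta E_3).
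\]
For large $p$, with $S$ independent of $E_1,E_2,E_3$, it follows that $\E D_h(S)<0$ and
\[
\E h(S+A+\theta E_3/2)<\E h(S+B+\theta E_3)<\E h(S+A+\theta E_3).
\]
So the middle term equals $\E h(S+A+\theta'E_3)$ for some $\theta'\in(\theta/2,\theta)$.

Append $1/\theta'$ to $\gamma$ and $1/\theta$ to $\beta$ in \eqref{vectors}. Both vectors remain nonincreasing, and (iii) holds with equality at the last rank $n=p+3$. By (ii), $Y_{n,\gamma}\preceq_{icv}Y_{n,\beta}$. As the means are equal, this gives $Y_{n,\gamma}\succeq_{icx}Y_{n,\beta}$. But $\gamma_{1:n}=1/\theta'>1/\theta=\beta_{1:n}$, contrary to Lemma~\ref{l-tail}. Thus $\xi$ equals a constant $-\alpha$, and $h$ is an increasing affine function of $h_\alpha$.
\end{proof}

\section{Order statistics and $k$-th record values}

For $m$-GOS with the same common difference, the crossing condition follows from the marginal orders. We obtain a criterion for all choices of ranks.

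\begin{corollary}\label{c1}
Let $G$ be a reference distribution with convex Mills ratio. Let $\gamma$ and $\beta$ define $m$-GOS with the same common difference $\mu\ge0$, and let $\bi$, $\bj$ be rank vectors of length $d$.
\begin{enumerate}[(a)]
\item The following are equivalent:
\begin{enumerate}[(i)]
\item $\bX_{\bi,\gamma}\preceq_{idcv}\bX_{\bj,\beta}$ for every $F\preceq_cG$;
\item $Y_{i_l,\gamma}\preceq_{icv}Y_{j_l,\beta}$ for every $l$;
\item $i_l\le j_l$ and $\E Y_{i_l,\gamma}\le\E Y_{j_l,\beta}$ for every $l$.
\end{enumerate}
\item The following are equivalent:
\begin{enumerate}[(i)]
\item $\bX_{\bi,\gamma}\succeq_{idcx}\bX_{\bj,\beta}$ for every $F\succeq_cG$;
\item $Y_{i_l,\gamma}\succeq_{icx}Y_{j_l,\beta}$ for every $l$;
\item $\gamma_{i_l}\le\beta_{j_l}$ and $\E Y_{i_l,\gamma}\ge\E Y_{j_l,\beta}$ for every $l$.
\end{enumerate}
\end{enumerate}
For ordinary order statistics, the same holds if $G/g$ is convex instead of $(1-G)/g$.
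\end{corollary}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Lemma~\ref{l-tail}. For $i>j$, the inequality $\gamma_{i+1-j}\le\beta_1$ is equivalent to $\gamma_i\le\beta_j$. So in both parts, (iii) gives \eqref{cut} by Lemma~\ref{l-cut}(ii), and Theorem~\ref{t1} gives (i).

If $G/g$ is convex, then $1-G(-y)$ has a convex Mills ratio. Changing the sign of the observations sends rank $i$ in a sample of size $n$ to rank $n+1-i$, and interchanges statements (a) and (b).
\end{proof}

The last assertion covers all negative generalized Pareto references, for which $G/g$ is affine. For records, Corollary~\ref{c1} and \eqref{tau} show that
\[
\bigl(R^{(k)}_{i_1},\ldots,R^{(k)}_{i_d}\bigr)\preceq_{idcv}\bigl(R^{(k')}_{j_1},\ldots,R^{(k')}_{j_d}\bigr)
\]
holds for all continuous $\alpha$-IGFR distributions if and only if $i_l\le j_l$ and $i_l\tau_\alpha(k)\le j_l\tau_\alpha(k')$ for every $l$.

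We next compare $L$-statistics from samples of different sizes.

\begin{corollary}\label{c2}
Let $G$ be a reference distribution such that $(1-G)/g$ or $G/g$ is convex. Let $n\le m$, and let $(a_1,\ldots,a_n)$ and $(b_1,\ldots,b_m)$ be nonnegative weights, each summing to one. If
\begin{equation}\label{weights}
\sum_{i:\ \E Y_{i:n}\le t}a_i\ \ge\sum_{j:\ \E Y_{j:m}\le t}b_j\qquad\text{for all }t\in\mathbb{R},
\end{equation}
then $\sum_ia_iX_{i:n}\preceq_{icv}\sum_jb_jX_{j:m}$ for every $F\preceq_cG$. If the reverse of \eqref{weights} holds for all $t$, then $\sum_ia_iX_{i:n}\succeq_{icx}\sum_jb_jX_{j:m}$ for every $F\succeq_cG$.
\end{corollary}

\begin{proof}
By a change of sign we may assume that the Mills ratio is convex. The quantile coupling of the two weight distributions gives rank vectors $\bi$, $\bj$ and weights $c_l>0$ such that the two statistics are $\sum c_lX_{i_l:n}$ and $\sum c_lX_{j_l:m}$. Condition \eqref{weights} says that $\E Y_{i_l:n}\le\E Y_{j_l:m}$ for every $l$, and its reverse gives the reverse inequalities. Since $n\le m$, Lemma~\ref{l-cut}(ii) yields \eqref{cut}. Now apply Theorem~\ref{t1}.
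\end{proof}

\begin{example}
For $G=W_{-1}$ we have $\E Y_{i:n}=i/(n-i)$. Hence, for every $F$ with increasing odds rate and every integer $k\ge2$,
\[
(X_{1:n},X_{2:n},\ldots,X_{n-1:n})\preceq_{idcv}(X_{k:kn},X_{2k:kn},\ldots,X_{(n-1)k:kn}).
\]
By Proposition~\ref{p-full}, the same holds for $\preceq_{icv}$. For $F=G$, no pair of corresponding coordinates is stochastically ordered, since their means agree and their laws differ.
\end{example}

\begin{remark}
Two arithmetic sequences of the same length cross at most once. So, by Lemma~\ref{l-cut}, the case $d=1$ of Theorem~\ref{t1} covers the parameter configurations of Propositions~1--4 of \cite{ALOR}. The direction of our conclusions agrees with \cite{ALO}. In those four propositions, the pairs ($\alpha$-IGFR, $icv$) and ($\alpha$-DGFR, $icx$) appear to be interchanged. For instance, Proposition~3(i) there would give $X_{2:10}\preceq_{icv}X_{1:1}$ for exponential samples, which Lemma~\ref{l-tail} excludes.
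\end{remark}

\section{Progressive censoring plans}

Every progressive censoring plan has decreasing parameters. Consider two plans with $n$ observed failures and parameters $\gamma$ and $\beta$; the numbers of units may differ. By Theorem~\ref{t2} and \eqref{tau}, the first sample precedes the second in the multivariate increasing concave order, for all $\alpha$-IGFR lifetimes, exactly when
\begin{equation}\label{plans}
\sum_{a=1}^r\tau_\alpha(\gamma_a)\le\sum_{a=1}^r\tau_\alpha(\beta_a),\qquad r=1,\ldots,n.
\end{equation}
This identifies extremal plans under a constraint on the length of the test. Call the mean of the last failure time under $W_\alpha$ the \emph{reference duration} of a plan.

\begin{corollary}\label{c3}
Let $F$ be $\alpha$-IGFR with $\alpha>-1$, and consider plans with $N$ units and $n$ observed failures. Order them by either of the relations $\preceq_{icv}$, $\preceq_{idcv}$ between their vectors of failure times.
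\begin{enumerate}[(a)]
\item A plan that removes units only at the first and last failures is greatest among all plans whose reference duration does not exceed its own.
\item A plan that removes all $N-n$ units at one failure is least among all plans whose reference duration is at least its own.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), let $\beta$ correspond to the given plan and $\gamma$ to a competitor. Then $\gamma_1=\beta_1$, and $\gamma_a-\beta_a$ is nonincreasing for $a\ge2$. In (b), let $\gamma$ correspond to the given plan, with removal at the $k$-th failure, and $\beta$ to a competitor. Then $\gamma_a=N+1-a\ge\beta_a$ for $a\le k$, and $\gamma_a=n+1-a\le\beta_a$ for $a>k$.

Since $\tau_\alpha$ is decreasing, in both cases the differences $\tau_\alpha(\beta_a)-\tau_\alpha(\gamma_a)$ are first nonnegative and then nonpositive. Thus \eqref{plans} holds for all $r$ as soon as it holds for $r=n$, which is the assumed inequality between the reference durations.
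\end{proof}

\end{document}
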